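# Sharp bounds on the price of decoupling in platoon control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The leader information controllers of Sabău, Oară, Warnick and Jadbabaie make the sensitivity matrix of a platoon diagonal. We bound what any other stabilizing LTI controller can gain over them. As in their framework, the vehicle models are rational and agree up to unimodular factors, only spacing errors are measured, and there is no sensor noise or link delay. For any stabilizing controller, some leader information controller matches each spacing error, at every frequency, to within the reciprocal of the optimal coprime factor stability margin of that vehicle's feedforward filter. For every pair of neighbors and every headway, this factor is approached by a suitable common model, far enough down the string. We then penalize control effort, for identical vehicles in the long-platoon limit. The optimal squared $\mathcal H_2$ cost exceeds the look-ahead optimum by a factor of at most $27/25$ under constant spacing and $4-2\sqrt2$ under a time headway. Under constant spacing it exceeds the centralized optimum by a factor of at most $(1+\sqrt2)/2$. These three constants are best possible.

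## I. Introduction

Optimal regulation of vehicle strings was first posed as a centralized problem [2]. Much of the later work asks which measurements can be given up. Identical controllers that see only the gap ahead amplify disturbances under constant spacing, whereas information about the leader prevents this [3]. In cooperative adaptive cruise control, each vehicle receives its predecessor's control signal, and it has been suggested that data from further ahead would provide a useful preview [4].

Sabău, Oară, Warnick and Jadbabaie [1] identified a convex class within this architecture. Their *leader information controllers* are the stabilizing controllers with a diagonal sensitivity matrix. Each disturbance then reaches at most two spacing errors, and the design splits into scalar problems. For identical vehicles, constant spacing and a cost without control effort, the class is globally $\mathcal H_2$ optimal [1, Theorem V.5]. The authors also argue that a vehicle needs no signals beyond its own spacing error and its predecessor's control [1, Section VII-A].

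Heterogeneous vehicles, time headways and control penalties all appear in the design method of [1]. Its global optimality theorem covers none of them. We ask how much decoupling costs when they are present.

### A. Contributions of This Paper

All results concern the noise-free model with delay-free links of Section III.

- **Spacing errors.** The worst-case loss at a vehicle is the reciprocal of the Glover–McFarlane margin of its feedforward filter. The worst case is taken over the common model and the position in the string (Theorem IV.2). Among filters of a given order, the supremum is that of the chain of integrators (Corollary IV.4).
- **Information.** With finitely many vehicle types, one additional signal per link approaches the centralized spacing-error cost per vehicle in long platoons (Proposition IV.1). For identical vehicles on which decoupling is suboptimal, no choice of filters in the original architecture does so (Theorem IV.5).
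- **Control effort.** For long platoons of identical vehicles, the loss is bounded by constants independent of the model and the weights (Theorem V.3). Three of the four constants are sharp. The fourth, for centralized control with a time headway, is only located between $1.207$ and $1.304$. For unrestricted vehicle masses no constant bound exists (Proposition V.4).

### B. Paper Organization

Sections II and III give the preliminaries and the model. Section IV treats spacing errors, and Section V adds control effort. Section VI discusses related work, Section VII evaluates the bound on the vehicles of [1], and Section VIII concludes.

## II. Preliminaries and General Framework

### A. Basic Notation

$\mathcal{RH}_\infty$ is the ring of proper stable real rational functions, and $\mathcal{RH}_2$ consists of its strictly proper elements. A function or square matrix is *unimodular* if it is invertible over $\mathcal{RH}_\infty$. The open right half-plane is $\mathbb C_+$, and $|\cdot|$ is the Euclidean norm.

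For rational $f$, let $[f]_-$ be the sum of its principal parts at poles in $\mathbb C_+$. On $L_2(\mathrm j\mathbb R)$ the same symbol denotes the orthogonal projection onto $\mathcal H_2^\perp$. The two meanings agree when both apply.

### B. Normalized Coprime Factors and the Optimal Margin

A nonzero proper real rational $F$ has a coprime factorization $F=\theta_1/\theta_2$ over $\mathcal{RH}_\infty$ in which the row $\theta=[\theta_1\ \theta_2]$ satisfies $|\theta(\mathrm j\omega)|=1$. Define

$$\gamma(F)=\inf\{\|x\|_\infty:\ x\in\mathcal H_\infty^{2\times1},\ \theta x=1\}.\tag{1}$$

**Theorem II.1** ([5]; see also [6]). *The infimum in (1) is attained over $\mathcal{RH}_\infty$, and $\gamma(F)^{-2}=1-\|\theta\|_H^2$, where $\|\cdot\|_H$ is the Hankel norm. If $F$ has a minimal realization $(A,B,C,0)$, then $\gamma(F)^2=1+\lambda_{\max}(\Pi\tilde\Pi)$. Here $\Pi$ and $\tilde\Pi$ are the positive definite solutions of $A^T\Pi+\Pi A-\Pi BB^T\Pi+C^TC=0$ and of its dual.*

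The number $1/\gamma(F)$ is the optimal stability margin of $F$ against perturbations of $\theta$. Since $\|f\theta\|_2=\|f\|_2$, the theorem gives

$$1/\gamma(F)=\inf\{\|[f\theta]_-\|_2:\ f\in\mathcal H_2^\perp\text{ real},\ \|f\|_2=1\}.\tag{2}$$

Evaluating $\theta x=1$ at a point gives

$$\gamma(F)\ge 1/|\theta(\zeta)|,\qquad \zeta\in\mathbb C_+.\tag{3}$$

Finally, $\gamma$ is continuous under $\mathcal H_\infty$ perturbations of any coprime pair $\psi$ of $F$. Indeed, $\gamma(F)=\min\{\sup_\omega|\psi||x|:\psi x=1\}$, and for $\tilde\psi$ near $\psi$ the vector $x/(\tilde\psi x)$ solves the perturbed identity.

## III. The Platoon Control Problem

Vehicle $k$, for $0\le k\le n$, has position $y_k=G_k(u_k+w_k)$. The leader's input is absorbed in $w_0$, so $u_0=0$. The spacing errors are $z_k=y_{k-1}-Hy_k$, where $H=1+hs$ and $h\ge0$.

**Assumption III.1.** As in [1], $G_k=\Phi_kG_\wp$, with $\Phi_k$ unimodular and $G_\wp$ real rational. The function $P=HG_\wp$ is nonzero and strictly proper.

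Let $T$ be the $n\times n$ matrix with $H$ on the diagonal and $-1$ on the first subdiagonal. Let $\Phi=\operatorname{diag}(\Phi_1,\dots,\Phi_n)$. Then

$$z=d-Gu,\qquad G=T\Phi G_\wp,\qquad d_k=G_{k-1}w_{k-1}-HG_kw_k.$$

A *controller* is a proper real rational law $u=Kz$ that internally stabilizes $G$. It gives $z=Sd$, with $S=(I+GK)^{-1}$.

**Definition III.2.** A controller is *look-ahead* if $K$, equivalently $S$, is lower triangular. It is a *leader information controller* if $S$ is diagonal.

By [1, Corollary IV.8], a leader information controller computes $u_k$ by adding a filtered $z_k$ to $F_ku_{k-1}$. Its *feedforward filter* is

$$F_k=\Phi_{k-1}/(H\Phi_k).$$

Write $P=N/M$ with $XN+YM=1$ over $\mathcal{RH}_\infty$, and set

$$\mathcal V=MN\,\mathcal{RH}_\infty,\qquad \mathcal A=MY+\mathcal V.$$

**Lemma III.3.** *A matrix $S$ is produced by a controller if and only if its diagonal entries lie in $\mathcal A$ and its other entries lie in $\mathcal V$.*

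*Proof.* We have $G=P\,\mathcal U$, where $\mathcal U=H^{-1}T\Phi$ is unimodular. Hence $K$ stabilizes $G$ exactly when $\mathcal UK$ stabilizes $PI$. The Youla parameterization [7] gives

$$\mathcal UK=(YI-NQ)^{-1}(XI+MQ),\qquad S=M(YI-NQ),\tag{4}$$

with $Q$ an arbitrary matrix over $\mathcal{RH}_\infty$. ∎

Let $w=(w_0,\dots,w_n)$, and let $T_{z_kw}$ be row $k$ of the closed-loop map $T_{zw}$. With $S_{k0}=S_{k,n+1}=0$, its entries are

$$T_{z_kw_l}=G_l\,(S_{k,l+1}-HS_{kl}).\tag{5}$$

Two scalar problems will be compared:

$$\alpha_k^2=\inf_{S\in\mathcal A}\big(\|G_{k-1}S\|_2^2+\|HG_kS\|_2^2\big),\qquad 
\beta_k^2=\inf_{S\in\mathcal A}\|G_{k-1}S\|_2^2+\inf_{S\in\mathcal A}\|HG_kS\|_2^2 .$$

By (5), $\alpha_k$ is the infimum of $\|T_{z_kw}\|_2$ over leader information controllers. Both numbers are governed by the zeros of $G_\wp$ in $\mathbb C_+$, such as those of the Padé models of actuator delay used in [1]. The following computation is standard.

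**Lemma III.4.** *Let $G_\wp=BU/s^2$, with $B$ a real finite Blaschke product and $U$ unimodular. Let $\Psi$ be real rational, with no poles or zeros in $\operatorname{Re}s\ge0$, and with $\Psi/H$ proper. Then*

$$\inf_{S\in\mathcal A}\|\Psi G_\wp S\|_2=\|[\Psi G_\wp/B^2]_-\|_2 .$$

*Proof.* Division by $B^2$ preserves the norm. Since $N$ divides $1-S$, the function $\Psi G_\wp(1-S)/B^2$ is analytic in $\mathbb C_+$. The antistable part of $\Psi G_\wp S/B^2$ is therefore $[\Psi G_\wp/B^2]_-$ for every $S\in\mathcal A$. The stable part can be changed by any $\mathcal{RH}_\infty$ multiple of the outer function $(\Psi/H)(N/B)^2\in\mathcal{RH}_2$. These multiples are dense in real $\mathcal H_2$ by Beurling's theorem. ∎

## IV. Main Result

### A. A Distributed Implementation of the Centralized Optimum

We first identify the benchmark. For $Q_k,L_k\in\mathcal{RH}_\infty$ and $0<a<1$, consider

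$$\begin{aligned}
u_k&=F_ku_{k-1}+\Phi_k^{-1}v_k, & Yv_k&=Xz_k+Q_kr_k+L_k\eta_{k-1},\\
r_k&=Mz_k+Nv_k, & \eta_k&=H^{-1}(r_k+a\eta_{k-1}),\quad \eta_0=0 .
\end{aligned}\tag{6}$$

Vehicle $k$ receives the two signals $u_{k-1}$ and $\eta_{k-1}$. Taking $L_k=0$ recovers the controllers of [1].

**Proposition IV.1.** **(A)** *Every controller satisfies $\|T_{z_kw}\|_2\ge\beta_k$.*

**(B)** *Suppose $\|\Phi_l\|_\infty\le C$ for all $l$. For any $S_k,\hat S_k\in\mathcal A$ and $0<a<1$, there is a look-ahead controller (6) such that, for all $k\ge2$,*

$$\|T_{z_kw}\|_2^2\le\|G_{k-1}\hat S_k\|_2^2+\|HG_kS_k\|_2^2+C^2\|G_\wp(S_k-\hat S_k)\|_2^2\Big(\frac{1-a}{1+a}+a^{2k-4}\Big).\tag{7}$$

*Proof.* **(A)** By (5),

$$T_{z_kw_{k-1}}=G_{k-1}(S_{kk}-HS_{k,k-1}),\qquad T_{z_kw_k}=-HG_k(S_{kk}-H^{-1}S_{k,k+1}).\tag{8}$$

The second entry lies in $-HG_k\mathcal A$. The first lies in the $\mathcal H_2$ closure of $G_{k-1}\mathcal A$, as one sees by replacing $H$ with $H/(1+\epsilon s)$ and letting $\epsilon\downarrow0$.

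**(B)** Define $Q_k$ and $L_k$ by $S_k=M(Y-NQ_k)$ and $\hat S_k=S_k+MNL_k$. With $v=\mathcal Uu$, the scheme (6) is (4) for the lower triangular parameter with $Q_{kk}=Q_k$ and $Q_{k,k-i}=a^{i-1}H^{-i}L_k$. Thus $S_{kk}=S_k$ and $S_{k,k-i}=a^{i-1}H^{-i}V$, where $V=S_k-\hat S_k$.

The entries (8) give the first two terms of (7). The other nonzero entries are

$$T_{z_kw_{k-i-1}}=(1-a)a^{i-1}H^{-i}G_{k-i-1}V\quad(1\le i\le k-2),\qquad T_{z_kw_0}=a^{k-2}H^{1-k}G_0V .$$

Sum their squared norms, using $|H(\mathrm j\omega)|\ge1$. ∎

Suppose the vehicles come from finitely many types. Choose nearly optimal $S_k,\hat S_k$ for each pair of types, then take $a$ near $1$, and then let $n\to\infty$. This gives

$$\inf_K\|T_{zw}\|_2^2=\sum_k\beta_k^2+o(n),\tag{9}$$

and the same holds with $K$ restricted to (6).

### B. The Price of Decoupling

**Theorem IV.2.** *Let Assumption III.1 hold.*

**(A)** *For every controller there is a leader information controller whose closed loop $T'_{zw}$ satisfies*

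$$|T'_{z_kw}(\mathrm j\omega)|\le\gamma(F_k)\,|T_{z_kw}(\mathrm j\omega)|\qquad\text{for all }k\text{ and }\omega .$$

**(B)** *Fix $h\ge0$, unimodular $\Phi',\Phi''$, a bound $C$, and $0<\gamma'<\gamma(\Phi'/(H\Phi''))$. There are a model $G_\wp=BU/s^2$ as in Lemma III.4 and an integer $k_0$ with the following property. Consider any platoon with this common model, with all $\|\Phi_l\|_\infty\le C$, and with $(\Phi_{k-1},\Phi_k)=(\Phi',\Phi'')$ for some $k\ge k_0$. Then a look-ahead controller achieves $\gamma'\|T_{z_kw}\|_2<\alpha_k$.*

*Proof.* Let $\theta$ be the normalized pair of $F_k$. Since $F_k$ is stable, $\theta_2$ is unimodular, and so is $H\theta_1=\theta_2\Phi_{k-1}/\Phi_k$. With $\Psi=H\Phi_k/\theta_2$ we have

$$[\,G_{k-1}\ \ HG_k\,]=\Psi G_\wp\,\theta .\tag{10}$$

**(A)** Let $x$ be a real rational minimizer in (1), and put

$$S_k'=S_{kk}-x_1H\theta_1S_{k,k-1}-x_2H^{-1}\theta_2S_{k,k+1}.$$

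Both coefficients belong to $\mathcal{RH}_\infty$, so $S'_k\in\mathcal A$. By Lemma III.3, $\operatorname{diag}(S'_1,\dots,S'_n)$ is produced by a leader information controller. Equations (8), (10) and $\theta x=1$ give

$$\Psi G_\wp S'_k=x_1T_{z_kw_{k-1}}-x_2T_{z_kw_k}.$$

On the imaginary axis the left side has modulus $|T'_{z_kw}|$, because $|\theta|=1$. The right side has modulus at most $\gamma(F_k)|T_{z_kw}|$ by the Cauchy–Schwarz inequality.

**(B)** Real rational functions with simple nonreal poles are dense in real $\mathcal H_2^\perp$. Indeed, a real function orthogonal to all of them vanishes at every nonreal point of the open left half-plane. By (2), there is therefore such a function $f$ with

$$\|f\|_2=1,\qquad\|[f\theta]_-\|_2<1/\gamma'.$$

Let $B$ be the real Blaschke product whose zeros are the poles $\zeta_i$ of $f$.

The condition $[\Psi U/(s^2B)]_-=f$ prescribes nonzero, conjugate-symmetric values $U(\zeta_i)=c_i$. A unimodular interpolant exists because no $\zeta_i$ is real [8]. Explicitly, for large $m$ choose conjugate-symmetric roots $c_i^{1/m}$ near $1$. Interpolate $c_i^{1/m}-1$ by some $g\in\mathcal{RH}_\infty$ with $\|g\|_\infty<1$, and put $U=(1+g)^m$.

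For $G_\wp=BU/s^2$, apply Lemma III.4 to $\Psi$, $\Psi\theta_1$ and $\Psi\theta_2$. By (10),

$$\alpha_k=\|f\|_2=1,\qquad\beta_k=\|[f\theta]_-\|_2<1/\gamma' .$$

In (7), choose $S_k,\hat S_k$ nearly optimal, then $a$ near $1$, and then $k_0$ large. These choices depend on the other vehicles only through $C$. ∎

**Remark IV.3.** Let $\gamma_*=\max_k\gamma(F_k)$. Part (A) gives $\|T'_{zw}\|_2\le\gamma_*\|T_{zw}\|_2$ for every $n$. The norm of a bidiagonal matrix is at most $\sqrt2$ times its largest row norm, so also $\|T'_{zw}\|_\infty\le\sqrt2\gamma_*\|T_{zw}\|_\infty$. Part (A) remains true if $w_0$ is left out of the cost, as in [1]: for $k=1$, use $S_1'=S_{11}-H^{-1}S_{12}$.

### C. Evaluating the Factor

**Corollary IV.4.** **(A)** *$\gamma(F_k)=1$ if and only if $h=0$ and $\Phi_{k-1}/\Phi_k$ is constant.*

**(B)** *For identical vehicles and any $h>0$, $\gamma(F_k)^2=4-2\sqrt2$.*

**(C)** *For $p\ge1$, the supremum of $\gamma(F_k)$ over feedforward filters of order at most $p$ is $\gamma(s^{-p})$. This number is at least $2^{(p-1)/2}$.*

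**(D)** *For the factors $\Phi_k=(s+\sigma_k)/(m_k(\tau_ks+1))$ of [1], the supremum of $\gamma(F_k)^2$ over positive parameters is $4+2\sqrt2$ if $h=0$, and $18+12\sqrt2$ if $h>0$.*

*Proof.* **(A)** The Hankel norm of $\theta$ vanishes exactly when $\theta$ is constant, that is, when $F_k$ is constant. For $h>0$, $F_k$ is nonzero and strictly proper, hence not constant.

**(B)** Here $\theta=[1\ \ H]/(\sqrt2+hs)$. The vector $x=(\sqrt2-1,\,1)^T$ gives the upper bound. Inequality (3) at $\zeta=\sqrt2/h$ gives the same value.

**(C)** Write $F=F_k$ and assume $F(0)>0$, since the sign does not affect $\gamma$. Up to a constant, $F$ is a product of at most $p$ complex Möbius maps, each sending $\mathbb C_+$ onto an open disc that omits $0$. Hence $\arg F$ differs by less than $p\pi$ between any two points of $\mathbb C_+$. Comparing $s$ with $\bar s$ gives $|\arg F|<p\pi/2$. Thus $\varphi=F^{-1/p}$ maps $\mathbb C_+$ into itself.

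Let $\vartheta$ be the normalized pair of $s^{-p}$, and let $x$ be its minimizer in (1). Then $\vartheta\circ\varphi=g\theta$, where $g=(\vartheta_2\circ\varphi)/\theta_2\in\mathcal H_\infty$. Since $|\vartheta|\le1$ in $\mathbb C_+$ and $|\theta|=1$ on the axis, $\|g\|_\infty\le1$. The vector $g\cdot(x\circ\varphi)$ is admissible in (1) for $F$, so $\gamma(F)\le\gamma(s^{-p})$.

By continuity of $\gamma$, the filters $((1+\epsilon s)/(s+\epsilon))^p$ approach this value as $\epsilon\downarrow0$. Finally, $\vartheta=[1\ \ s^p]/b_p$, where the monic Butterworth polynomial $b_p$ has its roots on the left unit semicircle. Thus $b_p(1)\ge2^{p/2}$, and (3) at $\zeta=1$ gives the last claim.

**(D)** The order of $F_k$ is at most $2$ for $h=0$ and at most $3$ for $h>0$. The family contains $((1+\epsilon s)/(s+\epsilon))^2$ in the first case. In the second it contains $(1+\epsilon s)^2/(s+\epsilon)^3$ after a rescaling of frequency, which preserves $\gamma$. The suprema are therefore $\gamma(s^{-2})^2$ and $\gamma(s^{-3})^2$. For the standard integrator chains,

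$$\Pi=\tilde\Pi=\begin{bmatrix}\sqrt2&1\\1&\sqrt2\end{bmatrix}\qquad\text{and}\qquad\Pi=\tilde\Pi=\begin{bmatrix}2&2&1\\2&3&2\\1&2&2\end{bmatrix}.$$

The largest eigenvalues are $1+\sqrt2$ and $3+2\sqrt2$. Apply Theorem II.1. ∎

### D. The Predecessor's Control Signal Is Not Enough

Let all $\Phi_k=1$, and write $\alpha,\beta$ for the common values of $\alpha_k,\beta_k$. For a double integrator with a first-order Padé delay, Lemma III.4 gives

$$G_\wp=\frac{\zeta-s}{(\zeta+s)s^2}:\qquad\alpha^2=\frac{2(\sqrt2+h\zeta)^2}{\zeta^3},\qquad\beta^2=\frac{2\,(1+(1+h\zeta)^2)}{\zeta^3}.\tag{11}$$

Thus $\alpha>\beta$ for all $h,\zeta>0$, and $\alpha^2/\beta^2=4-2\sqrt2$ when $h\zeta=\sqrt2$. Freeing the feedforward filters does not close this gap.

**Theorem IV.5.** *Let all $\Phi_k=1$ and suppose $\alpha>\beta$. There is $\delta>0$ with the following property. For every $n\ge3$, every controller of the form $u_k=A_ku_{k-1}+K_kz_k$, with $A_k,K_k$ proper and rational, satisfies $\|T_{zw}\|_2^2\ge n(\beta^2+\delta)$.*

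*Proof.* Put $q_k=G_\wp u_k$, so that $z_k=d_k+q_{k-1}-Hq_k$. Closing loop $k$ gives $q_k=\Gamma_kq_{k-1}+\Lambda_kd_k$ for some rational $\Gamma_k,\Lambda_k$. Hence

$$S_{kk}=1-H\Lambda_k,\qquad S_{k,k-1}=(1-H\Gamma_k)\Lambda_{k-1},\qquad S_{k,k-2}=(1-H\Gamma_k)\Gamma_{k-1}\Lambda_{k-2}.$$

For $k\ge3$ it follows that

$$(1-S_{k-1,k-1})\,HS_{k,k-2}=S_{k,k-1}\,(1-S_{k-2,k-2}-HS_{k-1,k-2}).\tag{12}$$

Suppose the theorem fails. Every row of $T_{zw}$ has norm at least $\beta$, and there are at least $n/5$ disjoint triples of consecutive rows. So along some sequence of controllers, three rows $i=k-2,k-1,k$ have norms tending to $\beta$.

Let $g_1$ and $g_2$ be the unique elements of least norm in the $\mathcal H_2$ closures of the convex sets $G_\wp\mathcal A$ and $P\mathcal A$. By the proof of Proposition IV.1(A), in each of the three rows

$$G_\wp(S_{ii}-HS_{i,i-1})\to g_1,\qquad PS_{ii}\to g_2\qquad\text{in }\mathcal H_2,$$

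and all other entries tend to zero.

Convergence in $\mathcal H_2$ implies pointwise convergence in $\mathbb C_+$. Fix a point there that is neither a pole nor a zero of $G_\wp$. At this point the three $S_{ii}$ tend to $\sigma=g_2/P$. Both $S_{k,k-1}$ and $S_{k-1,k-2}$ tend to $V=(\sigma-g_1/G_\wp)/H$. Since $T_{z_kw_{k-2}}\to0$, also $HS_{k,k-2}\to V$.

In the limit, (12) reads $(1-\sigma)V=V(1-\sigma-HV)$, so $V=0$. Therefore $g_1=g_2/H$, and $G_\wp S_{kk}=H^{-1}PS_{kk}\to g_1$ in $\mathcal H_2$. Using $S_{kk}$ in the definition of $\alpha$ gives $\alpha\le\beta$, a contradiction. ∎

## V. Performance When Control Effort Is Penalized

Except in Proposition V.4, let all $\Phi_k=1$. For scalar weights $W_z,W_u\in\mathcal{RH}_\infty$, define

$$J=\|W_zT_{zw}\|_2^2+\|W_uT_{uw}\|_2^2 .$$

This cost includes the leader's disturbance. Let $J^{\rm li}$, $J^{\rm la}$ and $J^{\rm c}$ denote $\liminf_n n^{-1}\inf J$ over leader information, look-ahead and all controllers, respectively.

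Put $E=T^{-1}ST$. Since $H^{-1}T$ is unimodular, (4) shows that $E$ ranges over the same set as $S$. It is lower triangular exactly when $S$ is. With $\bar w_k=H^{-k}w_0-w_k$ for $1\le k\le n$, we have $d=G_\wp T\bar w$, and so

$$z=G_\wp TE\,\bar w,\qquad u=(I-E)\,\bar w.\tag{13}$$

Let $R=\sqrt2+hs$, so that $|R|^2=1+|H|^2$ on the imaginary axis. Define

$$\mathcal J(S)=\|W_zRG_\wp S\|_2^2+\|W_u(1-S)\|_2^2,\qquad\mu=\inf_{S\in\mathcal A}\mathcal J(S).$$

Let $\mu_0=\inf_{S\in\mathcal A}\|W_u(1-S)\|_2^2$ if $h=0$, and $\mu_0=0$ if $h>0$.

### A. Two Preparatory Results

**Lemma V.1.** *$J^{\rm li}=\mu+\mu_0$, and the limit inferior defining it is a limit.*

*Proof.* For $S=\operatorname{diag}(S_1,\dots,S_n)$ one finds $E_{kk}=S_k$ and $E_{kl}=H^{l-k}(S_l-S_{l+1})$ for $k>l$. Also $T_{u_kw_0}=H^{-k}(1-S_1)$. With $S_0=1$,

$$J=\sum_{k=1}^n\mathcal J(S_k)+\sum_{0\le l<k\le n}\|W_uH^{l-k}(S_l-S_{l+1})\|_2^2\ \ge\ n(\mu+\mu_0).$$

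If $h>0$, take all $S_k$ equal to a near-minimizer $S^*$ of $\mathcal J$. The second sum becomes $\sum_k\|W_uH^{-k}(1-S^*)\|_2^2$, which is $o(n)$ by dominated convergence.

If $h=0$, take $S_1$ nearly optimal for $\mu_0$. Move linearly from $S_1$ to $S^*$ in $\lfloor\sqrt n\rfloor$ steps, and keep $S^*$ thereafter. Then $J=n\mathcal J(S^*)+n\|W_u(1-S_1)\|_2^2+O(\sqrt n)$. ∎

**Lemma V.2.** *Let $\xi\in\ell^2(\mathbb Z)$ be real, with $H\xi_0-\xi_1=R$, and put $\nu_i=(H\xi_i-\xi_{i+1})/R$. Suppose that*

$$\sum_i\xi_i^2\le\rho,\qquad\sum_{i\in\mathcal I}|\nu_i(\mathrm j\omega)|^2\le\rho\quad\text{for all }\omega.\tag{14}$$

*If $\mathcal I=\mathbb Z$, then $J^{\rm li}\le\rho J^{\rm c}$. If $\mathcal I=\{0,1,\dots\}$, then $J^{\rm li}\le\rho J^{\rm la}$.*

*Proof.* Truncate $\xi$ to $|i|\le m$, with $m\ge1$, and redefine $\nu$ accordingly. The map $\xi\mapsto\nu(\mathrm j\omega)$ has norm at most $\sqrt2$ on $\ell^2$. Hence (14) holds with constants $\rho_m\to\rho$.

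Fix a controller in the relevant class and a column $l$ with $m<l\le n-m$. Write $E_i=E_{l+i,l}$, with out-of-range entries set to zero. Since $\nu_0=1$ and all $\nu_i\in\mathcal{RH}_\infty$, the function $S'=\sum_i\nu_iE_i$ lies in $\mathcal A$. It satisfies

$$RS'=\sum_i\xi_i(HE_i-E_{i-1})=\sum_i\xi_i(TE)_{l+i,l},\qquad S'-1=\sum_{i\in\mathcal I}\nu_i(E_i-\delta_{i0}).$$

Apply Cauchy–Schwarz to both identities at each frequency. By (13), $\mathcal J(S')$ is at most $\rho_m$ times the contribution of $w_l$ to $J$. That contribution is thus at least $\mu/\rho_m$.

If $h=0$, then $T_{u_kw_0}=1-\sum_lE_{kl}$ and $\sum_lE_{kl}\in\mathcal A$. So for every $h$, the disturbance $w_0$ contributes at least $n\mu_0$. Altogether,

$$J\ge(n-2m)\mu/\rho_m+n\mu_0.$$

Let $n\to\infty$ and then $m\to\infty$, and use $\rho\ge1$ and Lemma V.1. ∎

### B. Model-Independent Constants

**Theorem V.3.** *Let Assumption III.1 hold with all $\Phi_k=1$.*

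**(A)** *For all weights, $J^{\rm li}\le\rho^{\rm la}J^{\rm la}$ and $J^{\rm li}\le\rho^{\rm c}J^{\rm c}$, where:*

| | $\rho^{\rm la}$ | $\rho^{\rm c}$ |
|---|---|---|
| $h=0$ | $27/25=1.08$ | $(1+\sqrt2)/2\approx1.207$ |
| $h>0$ | $4-2\sqrt2\approx1.172$ | $(\sqrt2-1)(\sqrt2+\sqrt3)\approx1.303$ |

**(B)** *For $h=0$ and each fixed $G_\wp$, no smaller constants are valid for all weights. For each $h>0$, the constant $4-2\sqrt2$ is attained by some model and weights, and $\rho^{\rm c}$ cannot be lowered below $(1+\sqrt2)/2$.*

*Proof.* Put $c=\sqrt2-1$ and $b=\sqrt3-\sqrt2$. Then $1-c^2=2c$, $\;1+c^2=2\sqrt2c$ and $1-b^2=2\sqrt2b$.

**(A)** We give four sequences for Lemma V.2. Unspecified entries are zero.

*Look-ahead, $h=0$.* Take $\xi_0=\frac35\sqrt2$ and $\xi_i=-\frac25\sqrt2\,3^{1-i}$ for $i\ge1$. Then $\nu_i=-\frac4{15}3^{1-i}$ for $i\ge1$. Both sums in (14) equal $27/25$.

*Look-ahead, $h>0$.* Take $\xi_0=1$ and $\xi_1=-c$. Then $\nu_1=-cH/R$, and both sums are at most $1+c^2=4-2\sqrt2$.

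In the two centralized cases we arrange that $\sum_i\xi_i\xi_{i+1}=0$. Expanding the squares then gives $\sum_i|\nu_i|^2=\sum_i\xi_i^2$.

*Centralized, $h=0$.* Take $\xi_{-i}=-\xi_{1+i}=c^i/\sqrt2$ for $i\ge0$. Then $\sum\xi_i^2=1/(2c)=(1+\sqrt2)/2$, and $\sum\xi_i\xi_{i+1}=c\sum\xi_i^2-\frac12=0$.

*Centralized, $h>0$.* Take $\xi_{-i}=b^i$ and $\xi_{1+i}=-cb^i$ for $i\ge0$. Then $\sum\xi_i^2=c/b$, and $\sum\xi_i\xi_{i+1}=b\sum\xi_i^2-c=0$.

**(B)** The model (11) with $h\zeta=\sqrt2$, $W_z=1$ and $W_u=0$ attains $4-2\sqrt2$, by (9).

For the other claims we concentrate the weights at one frequency. Fix $\lambda>0$, and choose $\omega_0>0$ such that $G_\wp(\mathrm j\omega_0)$ is finite and nonzero. Put

$$W=\frac{2\sqrt\epsilon\,s}{s^2+2\epsilon s+\omega_0^2},\qquad W_z=\frac{W}{|G_\wp(\mathrm j\omega_0)|},\qquad W_u=\sqrt\lambda\,W .$$

As $\epsilon\downarrow0$, the probability measures $|W|^2d\omega/2\pi$ concentrate at $\pm\omega_0$. For $q\ge0$ and complex $S$ we have $q|S|^2+\lambda|1-S|^2\ge q\lambda/(q+\lambda)$. Applying this to the integrand of $\mathcal J$, and using $|R(\mathrm j\omega_0)|^2\ge2$, gives

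$$\liminf_{\epsilon\downarrow0}J^{\rm li}\ge 2\lambda/(2+\lambda).\tag{15}$$

Now let $e$ be a finitely supported real sequence with $\sum_ie_i=1$. Since $MN$ does not vanish at $\mathrm j\omega_0$, there are $E_0\in\mathcal A$ and $E_i\in\mathcal V$, $i\ne0$, with $E_i(\mathrm j\omega_0)=e_i$. Take $E_i=0$ whenever $i\neq0$ and $e_i=0$. Use the controller with $E_{kl}=E_{k-l}$. It is look-ahead if $e_i=0$ for $i<0$.

The two ends of the string change $J$ by $O(1)$ as $n\to\infty$. Away from them, (13) shows that each follower's disturbance contributes

$$\sum_i\|W_zG_\wp(HE_i-E_{i-1})\|_2^2+\sum_i\|W_u(E_i-\delta_{i0})\|_2^2 .$$

For the leader's disturbance, again away from the ends,

$$T_{z_kw_0}=0,\qquad T_{u_kw_0}=\sum_i(\delta_{i0}-E_i)H^{i-k}.$$

If $h>0$, these entries contribute $o(n)$. If $h=0$, they contribute $\|W_u(1-\sum_iE_i)\|_2^2$ per vehicle, which tends to zero with $\epsilon$ because $\sum_ie_i=1$. As $\epsilon\downarrow0$, the limiting cost per vehicle therefore tends to

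$$\sum_i|H(\mathrm j\omega_0)e_i-e_{i-1}|^2+\lambda\sum_i(e_i-\delta_{i0})^2 .$$

For $h=0$, or as $\omega_0\downarrow0$, this becomes

$$D(e)=\sum_i(e_i-e_{i-1})^2+\lambda\sum_i(e_i-\delta_{i0})^2.$$

The function $D$ is continuous on $\ell^2$. Finitely supported sequences with sum $1$ are dense in $\ell^2$, on both $\mathbb Z$ and $\{0,1,\dots\}$. We may thus compare (15) with $D(e)$ for any real square-summable $e$ with the required support.

For look-ahead control, take $\lambda=\frac43$ and $e_i=\frac49\,3^{-i}$ for $i\ge0$. Then $D(e)=\frac{20}{27}$, while the right side of (15) is $\frac45$. The ratio is $27/25$.

For centralized control, take $\lambda=2c$ and $e_i=c^{|i|+1}$. Then $D(e)=2\sqrt2c^2$, while the right side of (15) is $\sqrt2c$. The ratio is $(1+\sqrt2)/2$. ∎

### C. Unequal Masses

The assumption of identical vehicles cannot be replaced by a bound on the numbers $\gamma(F_k)$.

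**Proposition V.4.** *Let $n\ge2$, $h=0$, $G_\wp=1/s^2$ and $W_z=W_u=1$. Take $\Phi_0=\epsilon^n$ and $\Phi_k=\epsilon^{k-1}$ for $k\ge1$, so that every $\gamma(F_k)=1$. As $\epsilon\downarrow0$, the ratio of the optimal leader information cost to the optimal look-ahead cost has limit inferior at least $n^{3/4}$.*

*Proof.* Equation (13) holds for the scaled signals $\Phi_ku_k$ and $\Phi_kw_k$. Let

$$\kappa(r)=\inf_{S\in\mathcal A}\big(2\|S/s^2\|_2^2+r\|1-S\|_2^2\big).$$

Minimizing the integrand pointwise shows that $\kappa(1)>0$. The substitution $S(s)\mapsto S(s/t)$ preserves $\mathcal A$ and multiplies the two squared norms by $t^{-3}$ and $t$. Hence $\kappa(r)=r^{3/4}\kappa(1)$ and $\inf_{\mathcal A}\|1-S\|_2=0$.

Take $E=\operatorname{diag}(S,S^0,\dots,S^0)$. As $\epsilon\downarrow0$, its cost tends to $2\|S/s^2\|_2^2+\|1-S\|_2^2+(n-1)\|1-S^0\|_2^2$. The infimum of this expression is $\kappa(1)$.

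A leader information controller has $T_{u_{k+1}w_k}=(S_{k+1}-S_k)/\epsilon$. If its cost stays bounded, the differences between the $S_k$ are $O(\epsilon)$ in $\mathcal H_2$. Its cost is at least

$$\|S_1/s^2\|_2^2+\|S_2/s^2\|_2^2+\sum_k\|1-S_k\|_2^2.$$

Comparing with whichever of $S_1,S_2$ has the smaller $\|S/s^2\|_2$ bounds this below by $\kappa(n)-O(\epsilon)$. ∎

## VI. Comparison with State-of-the-Art

### A. Leader Information Control and Preview

The model, the controller class and the factorization behind Lemma III.3 are due to [1]. Their Theorem V.4 gives optimality for the single entry $T_{z_kw_k}$. Their Theorem V.5 is the closest earlier result; read as an equality of infima, it is the case $F_k=1$ of Remark IV.3.

Our results give a quantitative answer to the question of preview discussed in [1] and [4]. As a claim about optimal $\mathcal H_2$ performance, the sufficiency of $z_k$ and $u_{k-1}$ fails already for (11), at every positive headway. For long platoons of identical vehicles, however, access to all preceding spacing errors saves at most $2/27$ of the cost under constant spacing, and less than $15\%$ under a time headway.

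### B. The Cost of Decoupling

It is known that right half-plane zeros make decoupling costly, and this cost has been analyzed for given multivariable plants [9], [10]. The equality of the two descriptions (1) and (2) of $\gamma$ is also classical. It underlies [5], [6] and is a case of the Toeplitz corona theorem [11]. What Theorem IV.2 adds is that this constant, evaluated at the feedforward filter, is the worst-case loss in a platoon. Corollary IV.4(C) uses the classical method of subordination.

### C. Other Considerations

Optimal controllers for triangular and chain structures are computed in [12], [13]. Splitting the $\mathcal H_2$ cost by columns, as in Lemma V.2, is a standard device [12]. Worst-case cost ratios were used for control design with limited model information in [14].

For networked LQR, the loss from localization decays exponentially with the communication range [15], [16]. The constants there depend on stabilizability, detectability and the weights. Theorem V.3 concerns a narrower class of systems, but it fixes the range at one predecessor and its constants depend on none of these data.

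## VII. A Numerical Example

Consider the six followers of [1, Table II] under constant spacing. Their feedforward filters are

$$F_2=\tfrac{(s+1)(s+5)}{(s+2)(s+10)},\quad F_3=\tfrac{(s+2)(s+20)}{16(s+3)(s+5)},\quad F_4=\tfrac{6(s+3)(s+10)}{(s+4)(s+20)},\quad F_5=\tfrac{2(s+4)}{3(s+5)},\quad F_6=\tfrac{7(s+5)(3s+10)}{2(s+6)(s+10)}.$$

If $t$ is real and $1+tF$ is unimodular, then $x=(t,1)^T/(t\theta_1+\theta_2)$ in (1) gives

$$\gamma(F)^2\le1+\left\|\frac{F-t}{1+tF}\right\|_\infty^2 .$$

Partial fractions show that, on $\mathbb C_+$, $F_2$ and $F_5$ lie in the disc with diameter $[1/4,1]$, and $F_4$ lies in the disc with diameter $[9/4,6]$. Take $t=3/5$ and $t=3$, respectively. Since $|F_3|\le1/4$ and $|F_6|\ge35/12$, take $t=0$ and $t\to\infty$ for these two.

In each case the norm is at most $12/35$, so $\gamma(F_k)\le37/35$. Whatever Padé model is used for the common delay, the optimal leader information value of $\|T_{z_kw}\|_2$ is within $6\%$ of the centralized optimum for vehicles $2$ to $6$.

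## VIII. Conclusions

For platoons with a common rational model, exact spacing measurements and delay-free links, the worst-case loss in spacing error from decoupling is the reciprocal of a classical stability margin. With control effort, the loss for long platoons of identical vehicles is bounded by small universal constants, three of which are sharp. We have not determined the fourth. For centralized control with a time headway, it lies between $(1+\sqrt2)/2$ and $(\sqrt2-1)(\sqrt2+\sqrt3)$.
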